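# The price of the Ridge regularization of the PLS estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castelli, Gannaz and Marteau stabilize the Partial Least Squares (PLS) estimator by adding a diagonal matrix to the Gram matrix of its Krylov components. We determine what this step costs in prediction. Write $V\tau^2/n$ for the risk of the regularized estimator when the response is pure noise. For every design and all penalties, the estimator fits the data no better than plain PLS with $V$ components, up to logarithmic terms in this number. When the eigenvalues decay like $j^{-b}$ and the signal has smoothness $s$, we find, up to constants, the smallest prediction error compatible with a given $V$. For the published calibration and the best number of components, the error has exact order $(\ln\ln n/\ln n)^{2s(1+2/b)}$, whereas unpenalized PLS can attain $n^{-2s/(2s+1)}$. No diagonal penalty with bounded $V$ does better, but a non-diagonal one attains the minimax rate. We also remove the condition numbers from the known upper bound.

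***Keywords***: *Partial least squares; Ridge regularization; Krylov space; lower bounds; Müntz polynomials*

## 1. Introduction

Consider a response $Y\in\mathbb R^n$ and a deterministic design $X\in\mathbb R^{n\times p}$ linked by
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\tau^2I_n).$$
The dimension $p$ may exceed $n$. An estimator $\hat\beta$ is assessed by its prediction error
$$\mathcal L(\hat\beta)=\frac1n\|X\hat\beta-X\beta\|^2 .$$

The PLS estimator regresses $Y$ on $K$ components which are themselves built from $Y$. When the signal is weak, these components follow the noise. Castelli, Gannaz and Marteau (2024) therefore put a Ridge penalty on each Krylov coordinate. With a suitable calibration, they recover without any signal-to-noise condition an upper bound similar to the one they prove for plain PLS.

The similarity of two upper bounds does not tell us whether the protection is free. This paper asks: *how much accuracy does the Ridge step give up, and would another calibration give up less?* The answer is that the step acts as a cap on the number of components. The cap is set by the behaviour of the estimator under pure noise, and a strong signal raises it only logarithmically. Under polynomial decay of the spectrum, this turns a polynomial rate of convergence into a logarithmic one. We compute that rate, and the optimal trade-off between protection and accuracy over all diagonal penalties.

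Section 2 presents the estimator and earlier work. Section 3 contains the results valid for every design, and Section 4 the sharp rates. Appendices A, B and C contain the proofs.

We write $\Sigma=X^TX/n$, $\hat\sigma=X^TY/n$, $\sigma=\mathbb E\hat\sigma$ and $\tau_n=\tau/\sqrt n$. The non-zero eigenvalues of $\Sigma$ are $\rho(\Sigma)=\lambda_1\ge\dots\ge\lambda_d$, so that $d\le n$. The effective rank is $d_\Sigma=\mathrm{Tr}(\Sigma)/\rho(\Sigma)$. The column space of a matrix $G$ is $[G]$, the Euclidean norm is $\|\cdot\|$, and $\mathbb E_0$ is the expectation when $\beta=0$.

## 2. The Ridge PLS estimator

### 2.1. Krylov representation and regularization

Let $\hat G=(\hat\sigma,\Sigma\hat\sigma,\dots,\Sigma^{K-1}\hat\sigma)$ and $\hat\Theta=\hat G^T\Sigma\hat G$. Define $G$ and $\Theta$ in the same way from $\sigma$, and write $G_k$ when $K$ is replaced by $k$. The PLS estimator $\hat\beta_K$ is the least squares estimator on $[\hat G]$ (Helland, 1990). Given $\alpha\in[0,\infty)^K$ and $\Delta_\alpha=\mathrm{diag}(\alpha_1,\dots,\alpha_K)$, the Ridge PLS estimator is
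$$\hat\beta_{K,\alpha}=\hat G\hat u,\qquad \hat u\in\operatorname*{argmin}_{u\in\mathbb R^K}\Big\{\frac1n\|Y-X\hat Gu\|^2+u^T\Delta_\alpha u\Big\}.\tag{1}$$
Thus $\hat u=(\hat\Theta+\Delta_\alpha)^{-1}\hat G^T\hat\sigma$ whenever the inverse exists. The fitted vector $X\hat\beta_{K,\alpha}$ is always unique, and $\alpha=0$ gives plain PLS. The calibration of Castelli, Gannaz and Marteau, for a level $\delta\in(0,1)$, is
$$\alpha_i^*=16\,C_\delta K\frac{\tau^2}{n}\rho(\Sigma)^i\,\mathrm{Tr}(\Sigma^i),\qquad C_\delta=1+2\sqrt{x_\delta}+2x_\delta,\quad x_\delta=\ln(6K/\delta).\tag{2}$$

We measure the protection offered by a calibration through its *noise dimension*
$$V(K,\alpha)=\tau^{-2}\,\mathbb E_0\|X\hat\beta_{K,\alpha}\|^2 .$$
The risk at $\beta=0$ is $V(K,\alpha)\tau^2/n$. For Principal Component Regression (PCR) with $k$ components, the analogous quantity equals $k$.

### 2.2. Polynomial representation

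Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $XX^T/n$ associated with $\lambda_1,\dots,\lambda_d$. Set $y_j=\langle Y,e_j\rangle/\sqrt n$ and $\mu_j=\langle X\beta,e_j\rangle/\sqrt n$. Then $y=\mu+\tau_n\xi$ with $\xi\sim\mathcal N_d(0,I_d)$. For a function $f$ and $w\in\mathbb R^d$, let $fw=(f(\lambda_j)w_j)_{j\le d}$. For $u\in\mathbb R^K$, put
$$q_u(x)=\sum_{i=1}^Ku_ix^i,\qquad r_u=1-q_u,\qquad \|u\|_\alpha^2=u^T\Delta_\alpha u ,$$
and abbreviate $\hat q=q_{\hat u}$, $\hat r=r_{\hat u}$. Since $X\hat Gu=q_u(XX^T/n)Y$, the vector $\hat u$ minimizes $\|r_uy\|^2+\|u\|_\alpha^2$. Comparing it with $u=0$, we get
$$\|\hat u\|_\alpha\le\|y\|,\qquad\text{while}\qquad \mathcal L(\hat\beta_{K,\alpha})=\|\hat qy-\mu\|^2=\|\hat ry-\tau_n\xi\|^2.\tag{3}$$

The polynomial viewpoint is standard for unpenalized PLS; see Blazère, Gamboa and Loubes (2014) and Blanchard and Krämer (2016). Hucker and Reiß (2024) prove that PLS attains minimax prediction rates when it is stopped suitably, with linear interpolation between consecutive values of $K$. Hucker, Reiß and Stark (2025) compare its path with gradient flow and ordinary Ridge regression. Lu, Goodhill and Hu (2026) select the Krylov coordinates by leave-one-out risk. None of these works involves the penalty in (1).

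For (1), the best result we know is Theorem 4.1 of Castelli, Gannaz and Marteau (2024), which keeps the same form in their 2026 revision. Castelli (2026) uses equal penalties to estimate the Krylov projector. Both are upper bounds involving condition numbers, and we know of no lower bound.

Two related facts are known outside statistics. Krylov matrices are exponentially ill-conditioned (Beckermann, 2000), and approximation by monomials may require huge coefficients (Trefethen, 2022). They suggest that (2) restricts the estimator. The main difficulty below is to handle arbitrary $\alpha$, which may leave any subset of the monomials unpenalized.

## 3. Theoretical results

### 3.1. Non-asymptotic analysis

No assumption on $X$ or $\beta$ is made in this section. We first record what the calibration (2) achieves.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $K\ge1$. Then $V(K,\alpha^*)\le d_\Sigma$ and, with probability at least $1-\delta$,*
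$$\mathcal L(\hat\beta_{K,\alpha^*})\le\inf_{u\in\mathbb R^K}\Big\{\frac2n\|X(\beta-Gu)\|^2+\frac98\|u\|_{\alpha^*}^2\Big\}+\frac{C_\delta}{8}\,\frac{\tau^2}{n}\,(9K+d_\Sigma).$$
*If $\Theta$ is invertible and $\Lambda=\Theta^{-1}G^T\sigma$, the right-hand side is at most*
$$\frac2n\inf_{v\in[G]}\|X(\beta-v)\|^2+20\,C_\delta K\frac{\tau^2}{n}\sum_{i=1}^K\Lambda_i^2\,\rho(\Sigma)^i\,\mathrm{Tr}(\Sigma^i).\tag{4}$$

The next result limits what any calibration can achieve.

**Theorem 3.2.** *Let $K\ge1$, $\alpha\in[0,\infty)^K$, $\eta\in(0,1)$ and $Y\in\mathbb R^n$. Let $k$ be the integer part of*
$$\big(1+\log_{3/2}K\big)\Big(3V(K,\alpha)+4+\log_2\frac{n^2\sqrt K\,(1+\|Y\|/\tau)}{\eta}\Big).$$
*Then*
$$\|Y-X\hat\beta_{K,\alpha}\|\ge\|Y-X\hat\beta_k\|-\eta\|Y\|,\qquad \|X(\beta-G\hat u)\|\ge\inf_{v\in[G_k]}\|X(\beta-v)\|-\eta\|X\beta\| .$$

Both theorems are proved in Appendix B.

### 3.2. Discussion

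Let $D=\mathrm{diag}(\Theta)$ and $R=D^{-1/2}\Theta D^{-1/2}$. The variance term of Castelli, Gannaz and Marteau contains the factor $\mathrm{Cond}(R)^4\,\mathrm{Cond}(D)$. Bound (4) shows that this factor can be dropped. Theorem 3.1 also confirms that their calibration serves its purpose, since the noise dimension is bounded by the effective rank uniformly in $K$.

Theorem 3.2 gives the cost of this protection. Suppose that $K$, $\|Y\|/\tau$ and $1/\eta$ are at most polynomial in $n$, and that the noise dimension is $O(\ln n)$. Then the estimator approximates no better than plain PLS with $O(\ln^2n)$ components.

This is harmless when $\beta$ lies in a Krylov space of small dimension, as in the simulations of the original paper. It matters when many components are needed. We do not know whether the factor $\log K$ is necessary for general designs. For the designs of the next section, we determine all logarithmic factors.

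## 4. Estimation under polynomial decay

Fix $b>1$, $s>0$, $c_0\ge1$ and $\tau>0$.

**Assumption H.1.** *The design has rank $d=n$, and*
$$c_0^{-1}j^{-b}\le\lambda_j\le c_0j^{-b}\quad(j\le n),\qquad \ln(\lambda_j/\lambda_{j+1})\le c_0/j\quad(j<n).$$

The basic example is $\lambda_j=j^{-b}$. The last condition excludes large gaps in the spectrum. We consider the class
$$\mathcal B_s=\{\beta:\ \mu_j^2\le c_0\,j^{-2s-1}\text{ for all }j\}.$$
Its minimax rate is $n^{-2s/(2s+1)}$ (Donoho, Liu and MacGibbon, 1990). Plain PLS with oracle stopping attains this rate, by Lemma 5.6 of Hucker and Reiß (2024). Our lower bounds hold at each individual signal whose smoothness is exactly $s$.

**Assumption H.2.** *The vector $\beta$ belongs to $\mathcal B_s$, and $\mu_j^2\ge c_0^{-1}j^{-2s-1}$ for all $j$.*

From now on, the constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and in "$n$ large" depend only on $b,s,c_0,\tau$ and on the fixed parameters $\gamma,A,\delta$ of the statements.

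**Theorem 4.1.** *Suppose that Assumption H.1 holds. Fix $0<\gamma<1/(2s+1)$ and $A\ge0$. For $1\le V\le n^\gamma$, set*
$$\ell=\frac{\ln n}{\ln\big(e+\frac{\ln n}{V}\big)},\qquad N=(V+\ell)\,\ell^{2/b}.$$
*The following statements hold for $n$ large.*

*(i) Suppose that Assumption H.2 holds. With probability at least $1-1/n$, simultaneously for all $(K,\alpha)$ with $V(K,\alpha)\le V$ and all $\alpha'$ with $\alpha_i'\ge n^{-A}\alpha_i$ for every $i$,*
$$\mathcal L(\hat\beta_{K,\alpha'})\gtrsim N^{-2s}.$$

*(ii) Let $v=\lceil V\rceil$, $\nu=(1-\gamma(2s+1))/3$, $K=n$ and $\alpha_i=v\,n^\nu\tau_n^2\,(\lambda_v/2)^{2i}$. Then*
$$V(K,\alpha)\lesssim V\qquad\text{and}\qquad\sup_{\beta\in\mathcal B_s}\mathbb E\,\mathcal L(\hat\beta_{K,\alpha})\lesssim N^{-2s}.$$

Taking $\alpha'=\alpha$, we see that $N^{-2s}$ is the order of the smallest error available with a noise dimension of order $V$. The calibration (2) sits at one end of this trade-off.

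**Corollary 4.2.** *Suppose that Assumptions H.1 and H.2 hold, fix $\delta\in(0,1)$, and let $n$ be large. With probability at least $1-1/n$,*
$$\inf_{K\ge1}\mathcal L(\hat\beta_{K,\alpha^*})\gtrsim\Big(\frac{\ln\ln n}{\ln n}\Big)^{2s(1+2/b)}.$$
*For each $K$ with $\ln n\le K\le\sqrt n$, the error $\mathcal L(\hat\beta_{K,\alpha^*})$ is at most of this order with probability at least $1-\delta$.*

The proofs are in Appendix C. The calibration (2) is therefore rate-optimal among diagonal penalties with bounded noise dimension, and yet it converges only logarithmically. Since the lower bound holds on a single event, it covers any data-driven choice of $K$. It also covers any data-driven rescaling of the $\alpha_i^*$ by factors of at least $n^{-A}$, for instance by cross-validation.

For $V\ge\ln n$, the optimal error is of order $V^{-2s}(\ln n)^{-4s/b}$. PCR with $\lceil V\rceil$ fixed components has a comparable noise dimension and a risk of order $V^{-2s}$. At a given level of protection, building the components from $Y$ thus gains only a power of $\ln n$.

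It also follows that no deterministic calibration adapts to two smoothness levels $s<s'$. If it is rate-optimal on $\mathcal B_{s'}$, which contains $0$, then $V(K,\alpha)\lesssim n^{1/(2s'+1)}$. Under Assumption H.2 its error is then at least of order $n^{-2s/(2s'+1)}(\ln n)^{-4s/b}$.

Finally, the obstruction comes from the diagonal form of the penalty. The following example demonstrates this; it is not meant as a practical method.

**Proposition 4.3.** *Suppose that Assumption H.1 holds with distinct eigenvalues, and let $K=n$ be large. There is a deterministic positive semi-definite matrix $\Delta$ such that $\tilde\beta=\hat G(\hat\Theta+\Delta)^{-1}\hat G^T\hat\sigma$ satisfies*
$$\mathbb E_0\,\mathcal L(\tilde\beta)\lesssim\tau^2/n\qquad\text{and}\qquad\sup_{\beta\in\mathcal B_s}\mathbb E\,\mathcal L(\tilde\beta)\lesssim n^{-2s/(2s+1)}.$$

*Proof.* Let $k=\lceil n^{1/(2s+1)}\rceil$. Let $g$ equal $1$ at $\lambda_1,\dots,\lambda_k$, equal $-1$ at $\lambda_{k+1},\dots,\lambda_{2k}$, and vanish at the other eigenvalues. Define
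$$u^T\Delta u=n\min_{c\in\mathbb R}\sum_j\big(q_u(\lambda_j)-c\,g(\lambda_j)\big)^2 .$$
Since $K=d$, every function on the spectrum is some $q_u$. Write the fitted one as $cg+h$, with $\sum_jg(\lambda_j)h(\lambda_j)=0$. As in (3), $n\sum_jh(\lambda_j)^2\le\|y\|^2$.

The coefficient $c$ is unpenalized, so the fitted vector is $Py+(I-P)hy$, where $P$ is the orthogonal projection on the line spanned by $gy$. The second term has mean squared norm at most $\mathbb E\|y\|^4/n\lesssim1/n$.

Let $U=\sum_{j\le k}y_j^2$ and $U'=\sum_{k<j\le2k}y_j^2$, so that $\|Py\|^2=(U-U')^2/(U+U')$. When $\beta=0$, the ratio $U/(U+U')$ has law $\mathrm{Beta}(k/2,k/2)$ and is independent of $U+U'$. Hence $\mathbb E_0\|Py\|^2=2k\tau_n^2/(k+1)$.

For any $\beta$, the first $2k$ coordinates of $y-Py$ have squared norm $4UU'/(U+U')\le4U'$. Therefore $\mathbb E\|Py-\mu\|^2\le8\sum_{j>k}\mu_j^2+12k\tau_n^2$, which gives the second claim. ∎

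## 5. Conclusion

A diagonal Ridge penalty on the Krylov coordinates protects PLS against noise, and its guarantee requires no conditioning assumption. It does so by capping the number of components at a level that barely responds to the signal. Under polynomial decay the resulting trade-off is known up to constants, and a parametric risk at $\beta=0$ forces a logarithmic rate at signals of finite smoothness. Obtaining both protection and polynomial rates requires a different device, such as a non-diagonal penalty. Our results concern fixed designs and in-sample prediction; random designs remain open.

## A. Preliminary technical results

### A.1. Lacunary polynomials

For a finite set $S$ of positive integers, let
$$\mathcal M_S=\mathrm{span}\{x^i:i\in S\},\qquad\mathcal P_S=1+\mathcal M_S,\qquad\pi(S)=\prod_{i\in S}\Big(\frac{i}{i+1}\Big)^2 .$$
Note that $\pi(S)\ge(|S|+1)^{-2}$ and $\pi(S\cup S')\ge\pi(S)\pi(S')$.

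By Descartes' rule of signs, a non-zero polynomial with at most $k+1$ monomials has at most $k$ positive zeros, counted with multiplicity. If it has $k$ of them, its $k+1$ coefficients alternate strictly in sign. Consequently, for $Z\subset(0,\infty)$ with $|Z|=|S|$, a unique $r_{S,Z}\in\mathcal P_S$ vanishes on $Z$. These zeros are simple, and it has no other positive zero.

The next lemma collects classical comparison facts, with proofs for completeness. Items (iii) and (iv) give a case of the improvement theorem of Smith (1978); see also Chapter 3 of Borwein and Erdélyi (1995). The statement on coefficients in (ii) is a case of the monotonicity of ratios of Schur polynomials (Khare and Tao, 2021).

**Lemma A.1.**

*(i) If $S\subset S'$ and $Z\subsetneq Z'$, then $r_{S',Z'}=\phi\,r_{S,Z}$ with $0\le\phi\le1$ on $[0,\min(Z'\setminus Z)]$. In particular, $0\le r_{S,Z}\le1$ on $[0,\min Z]$.*

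*(ii) Let $Z'$ be obtained from $Z$ by replacing one point $z$ by $z'>z$, with $z'\notin Z$. Each coefficient of $r_{S,Z'}$ is at most the corresponding one of $r_{S,Z}$ in absolute value. Moreover, $|r_{S,Z}|\le|r_{S,Z'}|$ on $[0,z]$ and $|r_{S,Z'}|\le|r_{S,Z}|$ on $[z',\infty)$.*

*(iii) For $x\ge0$, $|r_{S,Z}(x)|\ge\prod_{z\in Z}|1-x/z|$.*

*(iv) Let $w\in\mathbb R^d$ and suppose that $E=\{\lambda_j:w_j\ne0\}\subset[a_1,a_2]$, with $a_1>0$. The minimum of $\|rw\|$ over $\mathcal P_S$ is attained at some $r_{S',Z}$ with $S'\subset S$, $Z\subset[a_1,a_2]$ and $|Z|=\min(|S|,|E|)$.*

*Proof.* (i) It suffices to add one exponent and one zero $z$. The ratio $\phi$ extends continuously to $[0,\infty)$, equals $1$ at $0$ and vanishes only at $z$. The polynomial $r_{S',Z'}-r_{S,Z}$ is non-zero and has at most $|S|+1$ monomials. Its positive zeros are therefore the points of $Z$, and they are simple. So $\phi-1$ does not vanish on $(0,\infty)$, and it is negative at $z$.

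(ii) The polynomial $h=r_{S,Z'}-r_{S,Z}\in\mathcal M_S$ is non-zero. Its positive zeros are thus the $|S|-1$ points of $Z\cap Z'$, and they are simple. Divide $r_{S,Z}$ and $r_{S,Z'}$ by $\prod_{\zeta\in Z\cap Z'}(1-x/\zeta)$, and call the quotients $f$ and $g$. They pass from positive to negative values at $z$ and $z'$ respectively, and have no other positive zero.

The difference $g-f$ has no positive zero and is positive at $z$. Hence $0\le f\le g$ on $[0,z]$ and $f\le g\le0$ on $[z',\infty)$. It also follows that $h>0$ just to the right of $0$. The coefficients of $h$ and of $1-r_{S,Z'}$ therefore both alternate, starting with a positive one. The sum of these two polynomials is $1-r_{S,Z}$, which proves the claim on coefficients.

(iii) We have $r_{S,Z}(x)=W(x)/W(0)$, where $W(x)$ is the determinant of $(t^i)$ for $i\in\{0\}\cup S$ and $t\in(x,Z)$. This determinant is the Vandermonde determinant of $(x,Z)$ times a Schur polynomial. The latter has non-negative coefficients, so it is non-decreasing in $x\ge0$.

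(iv) If $|E|\le|S|$, take $Z=E$. Otherwise let $r$ be a minimizer, and suppose that it has fewer than $|S|$ sign changes in $(a_1,a_2)$. Some $h\in\mathcal M_S$ has these points as its only positive zeros, all simple: multiply a suitable $r_{S'',Z''}$ by $x^{\min S}$. Then $rh$ has constant sign on $[a_1,a_2]$. The relation $\langle rw,hw\rangle=0$ forces $rh$, and hence $r$, to vanish on $E$. This contradicts Descartes' rule. ∎

We recall Müntz's distance formula (Borwein and Erdélyi, 1995, Section 4.2). For $a>0$ and an integer $l\ge0$, the distance from $x^l$ to $\mathcal M_S$ in $L^2([0,1],x^{a-1}dx)$ is
$$\frac1{\sqrt{2l+a}}\prod_{i\in S}\frac{|i-l|}{i+l+a}.\tag{5}$$

**Lemma A.2.** *Let $\varrho>0$ and $a>0$.*

*(i) Every $r\in\mathcal P_S$ satisfies $\int_0^\varrho r^2x^{a-1}dx\ge a^{-1}e^{-2a}(\varrho\,\pi(S))^a$.*

*(ii) If $l\ge1$, $l\notin S$ and $|S|\le l$, the uniform distance on $[0,\varrho]$ from $x^l$ to $\mathcal M_S$ is at least $(\varrho/64)^l$.*

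*(iii) There are $S'\subset S$ and $Z\subset(0,\varrho)$ such that $|r_{S',Z}|\le1$ on $[0,\varrho]$ and $|r_{S',Z}(x)|\le1/2$ whenever $4\varrho\,\pi(S)<x\le\varrho$.*

*Proof.* By scaling, take $\varrho=1$.

(i) By (5) with $l=0$, the integral is at least $a^{-1}\exp(-2a\sum_{i\in S}1/i)$. Now use $\sum_{i\ge1}(1/i-\ln(1+1/i))\le1$.

(ii) Use (5) with $a=1$. The factors with $i<l$ have product at least $\binom{2l}{l}^{-1}\ge4^{-l}$. Those with $i>l$ increase with $i$ and number at most $l$, so their product is at least $\binom{3l+1}{l}^{-1}\ge8^{-l}$. Finally, $\sqrt{2l+1}\le2^l$.

(iii) Let $x_1=4\pi(S)$. If $x_1\ge1$, take $S'=Z=\emptyset$. Otherwise, (5) provides $g\in\mathcal P_S$ with $\int_0^1g^2=\pi(S)$. The polynomial $x^{-1}\int_0^xg$ belongs to $\mathcal P_S$. By the Cauchy–Schwarz inequality, it is bounded by $1/2$ on $[x_1,1]$.

The element of $\mathcal P_S$ with smallest uniform norm on $[x_1,1]$ obeys the same bound. By Chebyshev's alternation theorem for the Haar space $\mathcal M_S$, it has $|S|$ zeros in $(x_1,1)$. Lemma A.1(i) bounds it on $[0,x_1]$. ∎

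### A.2. Selection of exponents

We use the maximal volume principle (see Goreinov and Tyrtyshnikov, 2001) in the following form.

**Lemma A.3.** *Let $(f_l)_{l\in I}$ be a finite family of continuous functions on a compact set $E$. There are $S\subset I$ and $Z\subset E$ with $|Z|=|S|$ such that:*

*(i) each $f_l$ is within uniform distance $1$ on $E$ of $\mathrm{span}\{f_i:i\in S\}$;*

*(ii) if $f=\sum_{l\in S}c_lf_l$, then $|c_l|\le\sum_{z\in Z}|f(z)|$ for all $l\in S$.*

*Proof.* Maximize $|\det(f_l(z))_{l\in S,z\in Z}|$ over pairs $(S,Z)$ of every size, the empty determinant being $1$. Interpolate $f_l$ on $Z$ by the selected functions. The error at $x$ is a bordered determinant divided by the maximal one, which gives (i). By Cramer's rule, each entry of the inverse of the selected matrix is, up to sign, a smaller determinant divided by the maximal one. This gives (ii). ∎

### A.3. Two properties of the estimator

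The first property says that a filter with a small penalty forces the estimator to fit noise. It is a deterministic statement about $(X,K,\alpha)$.

**Lemma A.4.** *Let $u\in\mathbb R^K$ satisfy $\|u\|_\alpha\le\tau_n/\sqrt n$ and $|r_u(\lambda_j)|\le1$ for all $j$. Then*
$$\#\{j:|r_u(\lambda_j)|\le1/2\}\le3\,(V(K,\alpha)+1).$$

*Proof.* The normal equations give $\langle\hat qy,q_uy\rangle=\langle y,q_uy\rangle-\hat u^T\Delta_\alpha u$. With (3),
$$\|\hat qy\|^2\ge\langle\hat qy,q_uy\rangle-\tfrac14\|q_uy\|^2\ge\sum_j\big(q_u-\tfrac14q_u^2\big)(\lambda_j)\,y_j^2-\|y\|\,\|u\|_\alpha .$$
All the weights in the sum are non-negative, and those of the counted indices are at least $7/16$. Take expectations at $\beta=0$, using $\mathbb E_0y_j^2=\tau_n^2$ and $\mathbb E_0\|y\|\le\tau_n\sqrt n$. ∎

**Lemma A.5.** *Let $\Omega=\sup_{h\in\mathbb R^K}\{2\tau_n\langle\xi,q_hy\rangle-\|q_hy\|^2-\|h\|_\alpha^2\}$. For every $u\in\mathbb R^K$,*
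$$\mathcal L(\hat\beta_{K,\alpha})\le\|q_uy-\mu\|^2+\|u\|_\alpha^2+\Omega.\tag{6}$$
*If all the $\alpha_i$ are positive, then for $0\le J\le d$,*
$$\mathbb E\,\Omega\le\tau_n^2J+\sum_{i=1}^K\frac{\tau_n^2}{\alpha_i}\Big\{\sum_{j>J}\lambda_j^{2i}\mu_j^2+3\tau_n^2\Big(\sum_{j>J}\lambda_j^i\Big)^2\Big\}.\tag{7}$$

*Proof.* With $h=\hat u-u$, the quadratic criterion satisfies
$$\|r_uy\|^2+\|u\|_\alpha^2=\|\hat ry\|^2+\|\hat u\|_\alpha^2+\|q_hy\|^2+\|h\|_\alpha^2 .$$
Substituting $r_uy=\tau_n\xi-(q_uy-\mu)$, and likewise for $\hat r y$, gives (6).

In $\Omega$, a coordinate $j\le J$ contributes at most $\tau_n^2\xi_j^2$. For $j>J$, drop the negative squares and maximize over $h$. This yields
$$\Omega\le\tau_n^2\sum_{j\le J}\xi_j^2+\sum_i\frac{\tau_n^2}{\alpha_i}\Big(\sum_{j>J}\lambda_j^i\xi_jy_j\Big)^2 .$$
Insert $y_j=\mu_j+\tau_n\xi_j$ and take expectations. The cross term vanishes by symmetry, and (7) follows. ∎

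## B. Proofs for arbitrary designs

### B.1. Proof of Theorem 3.1

Write $\alpha=\alpha^*$. Since $\mathrm{Tr}(\Sigma^i)\le\rho(\Sigma)^id_\Sigma$,
$$\tau_n^2\sum_{i=1}^K\frac{\mathrm{Tr}(\Sigma^i)^2}{\alpha_i}\le\frac{d_\Sigma}{16C_\delta}.\tag{8}$$
Lemma A.5 with $\mu=0$, $u=0$ and $J=0$ then gives $V(K,\alpha)\le d_\Sigma$.

By Lemma 1 of Laurent and Massart (2000), for non-negative weights $a_j$,
$$\mathbb P\Big(\sum_ja_j\xi_j^2>(1+2\sqrt x+2x)\sum_ja_j\Big)\le e^{-x}.$$
Let $\Pi$ be the orthogonal projection on $\{q_h\mu:h\in\mathbb R^K\}$. By a union bound, with probability at least $1-\delta$, we have $\|\Pi\xi\|^2\le C_\delta K$ and $\sum_j\lambda_j^i\xi_j^2\le C_\delta\mathrm{Tr}(\Sigma^i)$ for all $i\le K$. On this event, the Cauchy–Schwarz inequality and (8) give, for every $h$,
$$\tau_n^2\|q_h\xi\|^2\le K\tau_n^2\sum_ih_i^2\sum_j\lambda_j^{2i}\xi_j^2\le\frac{\|h\|_\alpha^2}{16},\qquad 2\tau_n^2\langle\xi,q_h\xi\rangle\le\frac{\|h\|_\alpha^2}2+\frac{C_\delta\tau_n^2d_\Sigma}8 .$$
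Moreover $\|q_hy\|^2\ge\frac89\|q_h\mu\|^2-8\tau_n^2\|q_h\xi\|^2$. Hence
$$\Omega\le\sup_h\Big\{2\tau_n\langle\xi,q_h\mu\rangle-\frac89\|q_h\mu\|^2\Big\}+\frac{C_\delta\tau_n^2d_\Sigma}8\le\frac{C_\delta\tau_n^2}8(9K+d_\Sigma).$$
As $\|q_uy-\mu\|^2\le2\|r_u\mu\|^2+\|u\|_\alpha^2/8$ and $\|r_u\mu\|^2=\|X(\beta-Gu)\|^2/n$, the first bound follows from (6).

If $\Theta$ is invertible, $\mu$ is carried by at least $K$ distinct eigenvalues, and $\Lambda$ is the unique minimizer of $\|r_u\mu\|$. By Lemma A.1(iv), $r_\Lambda$ has $K$ zeros in $(0,\lambda_1]$. The sum of their inverses is $\Lambda_1$, so $\Lambda_1\ge K/\lambda_1$ and $\|\Lambda\|_\alpha^2\ge16C_\delta K^3\tau_n^2d_\Sigma$. The remainder term is therefore at most $\|\Lambda\|_\alpha^2/8$. Taking $u=\Lambda$ gives (4). ∎

### B.2. Proof of Theorem 3.2

By (3) and $\|y\|\le\|Y\|/\sqrt n$, we can choose $\tilde\alpha_l>\alpha_l$ such that $\|\hat u\|_{\tilde\alpha}\le\tau_n(1+\|Y\|/\tau)$. Set
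$$H=\frac{\sqrt K\,(1+\|Y\|/\tau)}{\eta},\qquad L=\lceil\log_2(n^2H)\rceil,\qquad f_l(x)=\frac{H\tau_n}{\sqrt{\tilde\alpha_l}}\,x^l .$$
Then $\hat q=\sum_l\hat c_lf_l$ with $\sum_l|\hat c_l|\le\eta$.

Split $\{1,\dots,K\}$ into the blocks $I_t=\{l:(3/2)^t\le l<(3/2)^{t+1}\}$, $t\geq 0$. There are at most $1+\log_{3/2}K$ of them, and $|1-l/i|\le1/2$ when $i,l$ lie in the same block. Apply Lemma A.3 to each block, with $E=\{\lambda_1,\dots,\lambda_d\}$, to get $(S_t,Z_t)$. We claim that
$$|S_t|\le3\,(V(K,\alpha)+1)+L.\tag{9}$$

We may assume that $m=|S_t|-L\ge1$. The polynomial $1-r_{S_t,Z_t}$ equals $1$ on $Z_t$. By Lemma A.3(ii), its coefficients $u_l$ satisfy $\sqrt{\tilde\alpha_l}\,|u_l|\le nH\tau_n$. For $i\in S_t$, consider the operator
$$r\longmapsto r-\frac{x\,r'}{i}=-\frac{x^{i+1}}{i}\,(x^{-i}r)' .$$
It preserves the constant term, removes $x^i$, and multiplies the coefficient of $x^l$ by $1-l/i$. By Rolle's theorem, the image vanishes between any two consecutive positive zeros of $r$.

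Apply this operator successively for $L$ distinct elements of $S_t$. We obtain some $r_{S',Z'}$ with $|S'|=m$, whose coefficients satisfy $\sqrt{\tilde\alpha_l}\,|u_l|\le\tau_n/n$. The $j$-th largest point of $Z'$ is at most the $j$-th largest point of $Z_t$, hence at most the $j$-th largest point of $E$.

Move the points of $Z'$ up to the $m$ largest points of $E$, starting with the largest. By Lemma A.1(ii), the resulting polynomial $r_u$ satisfies $\|u\|_\alpha\le\sqrt m\,\tau_n/n\le\tau_n/\sqrt n$. It vanishes at $\lambda_1,\dots,\lambda_m$ and, by Lemma A.1(i), takes values in $[0,1]$ on $E$. Lemma A.4 now gives (9).

The set $S=\bigcup_tS_t$ therefore has at most $k$ elements. By Lemma A.3(i), $\hat r$ is within $\eta$ of $\mathcal P_S$ uniformly on $E$. For any $w\in\mathbb R^d$, items (iv) and (iii) of Lemma A.1 yield
$$\|\hat rw\|\ge\min_{r\in\mathcal P_S}\|rw\|-\eta\|w\|\ge\min_{r\in\mathcal P_{\{1,\dots,k\}}}\|rw\|-\eta\|w\| .$$
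The choice $w=\mu$ gives the second inequality of the theorem. The choice $w=y$ gives the first, because the two residuals have the same component orthogonal to $[X]$. ∎

## C. Proofs under polynomial decay

Assumption H.1 is in force. Uniformly in $1\le V\le n^\gamma$, we have $\ell\to\infty$, $\ell\le\ln n$ and $N\le2V\ln^3n$. With $x=(\ln n)/V$, the bounds $1\le\ln(e+x)\le\sqrt{e+x}$ give $\sqrt{e+x}\le e+\ell/V\le e+x$. Hence
$$\tfrac12\ln n\le\ell\,\ln(e+\ell/V)\le\ln n.\tag{10}$$

### C.1. A discrete Müntz inequality

A polynomial may be small at the eigenvalues and very large between them. To transfer Lemma A.2(i) to the spectrum, we shrink the few gaps where this can happen. Moving zeros in this way is in the spirit of proofs of Remez-type inequalities; see Borwein and Erdélyi (1997) for Müntz spaces.

**Lemma C.1.** *There are constants $c,C>0$ such that, whenever $1\le|F|\le j_0<M\le n$ and $r\in\mathcal P_F$,*
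$$\sum_{j=j_0}^Mj^{-2s-1}r(\lambda_j)^2\ge c\,\big(\lambda_{j_0}\pi(F)\big)^{2s/b}-CM^{-2s}.$$

*Proof.* Let $a=2s/b$. By Lemma A.1(iv), we may assume that $r=r_{F',Z}$ with $F'\subset F$ and $Z\subset[\lambda_M,\lambda_{j_0}]$. Then $|r|\le1$ on $[0,\lambda_M]$.

For $j_0\le j<M$, call the interval $[\lambda_{j+1},\lambda_j]$ *bad* if $r$ is not monotone on it. Descartes' rule, applied to $r'$, shows that at most $|F|$ intervals are bad. Their total length for the measure $dx/x$ is at most $|F|c_0/j_0\le c_0$.

Fix $\epsilon\in(0,1)$. Let $\omega=\epsilon$ on the bad intervals and $\omega=1$ elsewhere, and define
$$\Psi(x)=\lambda_{j_0}\exp\Big(-\int_x^{\lambda_{j_0}}\omega(t)\,\frac{dt}t\Big).$$
This is an increasing bijection of $(0,\lambda_{j_0}]$. It does not increase logarithmic distances, and $\Psi(x)\le e^{c_0}x$. We claim that $\tilde r=r_{F',\Psi(Z)}$ satisfies
$$|\tilde r(\Psi(x))|\le|r(x)|,\qquad0<x\le\lambda_{j_0}.\tag{11}$$

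By scaling, $\tilde r(\Psi(x))=r_{F',Z_x}(x)$ with $Z_x=\{x\Psi(z)/\Psi(x):z\in Z\}$. Each point $x\Psi(z)/\Psi(x)$ lies between $z$ and $x$. Move the zeros from $Z$ to $Z_x$ one at a time, starting on each side of $x$ with the nearest, so that they stay distinct. By Lemma A.1(ii), no move increases the absolute value at $x$. This proves (11).

Lemma A.2(i), a change of variable and (11) give
$$\frac{e^{-2a}}a\big(\lambda_{j_0}\pi(F)\big)^a\le\int_0^{\lambda_{j_0}}\tilde r(t)^2t^{a-1}dt\le e^{ac_0}\int_0^{\lambda_{j_0}}r(x)^2x^{a-1}\omega(x)\,dx .$$
Let $\epsilon\to0$, so that the bad intervals disappear from the right-hand side. On the other intervals, $|r|$ is bounded by its larger endpoint value. The remaining integral is thus at most
$$\frac{\lambda_M^a}{a}+\sum_{j=j_0}^{M-1}\frac{c_0\lambda_j^a}{j}\big(r(\lambda_j)^2+r(\lambda_{j+1})^2\big).$$
We conclude using $\lambda_j^a\lesssim j^{-2s}$. ∎

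### C.2. Proof of Theorem 4.1(i)

We work on the event $\{\max_j|\xi_j|\le2\sqrt{\ln n}\}$, which has probability at least $1-1/n$. On it, $\|y\|\le n\tau_n/2$ for $n$ large. The rest of the argument is deterministic.

Fix $K,\alpha,\alpha'$ as in the statement, and let $\hat u$ be a minimizer in (1) for $\alpha'$. By (3), $\|\hat u\|_\alpha\le n^{A/2}\|y\|$. We can therefore choose $\tilde\alpha_l>\alpha_l$ with $\|\hat u\|_{\tilde\alpha}\le\tau_nn^{1+A/2}$. Define $\theta_l>0$ and $f_l$ by
$$\sqrt{\tilde\alpha_l}=\tau_nn^{-3}\theta_l^{\,l},\qquad f_l(x)=(x/\theta_l)^l .$$
If $q_u=\sum_lc_lf_l$, then $\|u\|_{\tilde\alpha}=\tau_nn^{-3}\|c\|$. In particular,
$$\hat q=\sum_l\hat c_lf_l\quad\text{with}\quad|\hat c_l|\le n^{4+A/2}.\tag{12}$$

**Step 1: the weakly penalized exponents.** Let $m$ be the largest integer in $\{0,\dots,n-1\}$ such that at least $4m$ indices $l$ satisfy $\theta_l\le\lambda_{m+1}/65$. Put $\varrho=\lambda_{m+1}$. Let $I$ consist of the $\min(K,4m+3)$ indices with the smallest $\theta_l$. Apply Lemma A.3 to $(f_l)_{l\in I}$ on $[0,\varrho]$, and let $S\subset I$ be the selected set. Then
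$$2m\le|S|\le4m+3.$$

To see the lower bound, suppose that $|S|<2m$. At least $2m$ indices $l\in I$ satisfy both $l>2m$ and $\theta_l\le\varrho/65$, so one of them is outside $S$. By Lemma A.2(ii), the corresponding $f_l$ is at distance at least $(65/64)^l>1$ from $\mathcal M_S$. This contradicts Lemma A.3(i).

**Step 2: the constraint imposed by the noise dimension.** Let $S_2$ consist of the $m$ largest elements of $S$, and let $S_1=S\setminus S_2$. All elements of $S_2$ exceed $m$, so $\pi(S_2)\ge\big(\frac{m+1}{2m+1}\big)^2\ge\frac14$. Thus $\pi(S_1)\le4\pi(S)$.

Let $r_{S',Z_1}$ be the polynomial given by Lemma A.2(iii) for $S_1$. Choose a set $Z_2$ of $m$ points in $(\varrho,\infty)$ containing all the eigenvalues larger than $\varrho$. Set $r_u=r_{S'\cup S_2,\,Z_1\cup Z_2}$. By Lemma A.1(i), $|r_u|\le|r_{S',Z_1}|\le1$ on $[0,\varrho]$. Hence $|r_u(\lambda_j)|\le1$ for every $j$, and $|r_u(\lambda_j)|\le1/2$ whenever $\lambda_j>16\varrho\,\pi(S)$.

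Since $|q_u|\le2$ on $[0,\varrho]$ and $|S|\le4n$, Lemma A.3(ii) gives
$$\|u\|_\alpha\le2\tau_nn^{-3}|S|^{3/2}\le\tau_n/\sqrt n\qquad(n\ge16).$$
By Lemma A.4, at most $6V$ eigenvalues exceed $16\varrho\,\pi(S)$. Since $6V<n$ for $n$ large, we obtain
$$\varrho\,\pi(S)\gtrsim V^{-b},\qquad\text{and hence}\qquad m+2\lesssim V.\tag{13}$$
In particular $m+2\le n$. By maximality of $m$, every $l\notin I$ satisfies $\theta_l>\lambda_{m+2}/65$.

**Step 3: reduction to few exponents.** Set
$$k=\lceil(10+A)\ell\rceil,\qquad F=S\cup\{1,\dots,k\},\qquad j_0=B(m+k),\qquad Q=\frac{\lambda_{m+2}}{65\,\lambda_{j_0}},$$
where $B\ge4$ is a constant integer. Then $|F|\le j_0\lesssim V+\ell$. Assumption H.1 gives
$$Q\ge\frac{B}{65c_0^2}\max\Big(1,\frac{k}{m+2}\Big).$$
By (13), we can fix $B$ so that $Q\ge e+\ell/V$. Then $Q^{-k}\le n^{-5-A/2}$ by (10).

Each $f_l$ is within $Q^{-l}$ of $\mathcal M_S$ uniformly on $[0,\lambda_{j_0}]$. For $l\notin I$, this holds because $|f_l|\le Q^{-l}$ there. For $l\in I$, the distance on $[0,\varrho]$ is at most $1$. Since $f_l$ is homogeneous of degree $l$ and $\mathcal M_S$ is invariant under dilations, the distance on $[0,\lambda_{j_0}]$ is at most $(\lambda_{j_0}/\varrho)^l\le Q^{-l}$.

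Apply this to the terms $l>k$ in (12). As $\sum_{l>k}Q^{-l}\le Q^{-k}$, there is $r^\circ\in\mathcal P_F$ such that
$$|\hat r-r^\circ|\le1/n\quad\text{on }[0,\lambda_{j_0}].\tag{14}$$

**Step 4: end of the proof.** If $m\ge\ell$, then $\lambda_{j_0}\gtrsim\varrho$ and $\pi(F)\ge\pi(S)(k+1)^{-2}$. By (13), $\lambda_{j_0}\pi(F)\gtrsim V^{-b}\ell^{-2}$. If $m<\ell$, then $\lambda_{j_0}\gtrsim\ell^{-b}$ and $\pi(F)\ge(|F|+1)^{-2}\gtrsim\ell^{-2}$. In both cases,
$$\lambda_{j_0}\pi(F)\gtrsim(V+\ell)^{-b}\ell^{-2}=N^{-b}.$$

Take $M=\lceil B'N\rceil$ with $B'$ a large constant. Then $j_0<M\le n$ for $n$ large, and Lemma C.1 gives
$$\sum_{j=j_0}^Mj^{-2s-1}r^\circ(\lambda_j)^2\gtrsim N^{-2s}.$$
Since $\gamma(2s+1)<1$, we have $M^{2s+1}\ln n=o(n)$. By Assumption H.2, $y_j^2\asymp j^{-2s-1}$ for all $j\le M$. Keeping only the coordinates $j_0\le j\le M$ in (3) and using (14), we find constants $c,C>0$ such that
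$$\mathcal L(\hat\beta_{K,\alpha'})^{1/2}\ge cN^{-s}-\frac Cn-2\tau_n\sqrt{M\ln n}.$$
The last two terms are $o(N^{-s})$, uniformly in $V$. ∎

### C.3. Proof of Theorem 4.1(ii)

We use a polynomial that vanishes at the largest eigenvalues and is of Chebyshev type on the others. This is a classical device for conjugate gradients (Axelsson and Lindskog, 1986). Velikanov and Yarotsky (2024) use it to obtain noiseless rates under power laws.

Let $T_k$ be the Chebyshev polynomial of degree $k$, and let
$$\Phi_k(x)=\frac{1-T_k(1-2x)}{2k^2x},\qquad\text{so that}\qquad\Phi_k(\sin^2\varphi)=\frac{\sin^2(k\varphi)}{k^2\sin^2\varphi}.$$
Then $\Phi_k(0)=1$ and $0\le\Phi_k(x)\le\min(1,1/(k^2x))$ on $(0,1]$. For a polynomial $f=\sum_if_ix^i$, let $|f|_\varrho=\sum_i|f_i|\varrho^i$; this norm is submultiplicative. All zeros of $\Phi_k$ are positive, so $|\Phi_k|_1=\Phi_k(-1)\le6^k$.

With $t=\lceil s\rceil$, integers $k,m\ge1$ and integers $d_j\ge1$, define $u$ by
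$$r_u(x)=\Phi_k(x/\lambda_m)^t\prod_{j=1}^m\big(1-(x/\lambda_j)^{d_j}\big).\tag{15}$$
We have $0\le r_u(\lambda_j)\le1$ and $r_u(\lambda_j)\lesssim(j/(mk^{2/b}))^{bt}$ for all $j$. Since $bt>s$, summation gives
$$\sup_{\beta\in\mathcal B_s}\|r_u\mu\|^2\lesssim(mk^{2/b})^{-2s}.\tag{16}$$

Now write $\varrho=\lambda_v/2$ and $\kappa=v\,n^\nu\tau_n^2$, so that $\alpha_i=\kappa\varrho^{2i}$. Let $J=\#\{j:\lambda_j>\varrho/2\}$. Then $v\le J\lesssim v$. Since $b>1$, we also have $\sum_{j>J}\lambda_j^i\lesssim v(\varrho/2)^i$, uniformly in $i\ge1$. By (7),
$$\mathbb E\,\Omega\lesssim v\tau_n^2+n^{-\nu}\sum_{j>v}\mu_j^2.\tag{17}$$
At $\beta=0$, inequality (6) with $u=0$ gives $V(K,\alpha)\lesssim V$.

For $\beta\in\mathcal B_s$, use (15) with $k=\lceil c\ell\rceil$ and $m=\max(v,k)$, where $c\le1/2$ is a small constant. Take $d_j=\lceil\log_2n\rceil$ for $j\le v$, and $d_j=1$ otherwise. The degree is at most $n=K$ for $n$ large, and $mk^{2/b}\asymp N$.

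The factors with $j\le v$ contribute at most $(1+1/n)^v\le e$ to $|r_u|_\varrho$. At most $k$ factors have $j>v$, and each contributes at most $2\lambda_v/\lambda_m$. Since $\lambda_v/\lambda_m\le c_0^2(1+k/V)^b$, inequality (10) yields
$$\ln|r_u|_\varrho\le1+(t+1)\,k\ln(6\lambda_v/\lambda_m)\le1+Cc\ln n$$
for $n$ large, with $C$ independent of $c$. Choose $c$ so that $|r_u|_\varrho\le n^{\nu/2}$.

Then $\|u\|_\alpha^2\le\kappa n^\nu$. Moreover $|q_u(\lambda_j)|\le1$ for all $j$, and $|q_u(\lambda_j)|\le n^{\nu/2}\lambda_j/\varrho$ for $j>J$. Hence $\tau_n^2\sum_jq_u(\lambda_j)^2\lesssim\kappa$. Combining (6), (16) and (17),
$$\mathbb E\,\mathcal L(\hat\beta_{K,\alpha})\lesssim N^{-2s}+Vn^{2\nu-1}+n^{-\nu}V^{-2s}.$$
Finally, $V^{2s+1}\le n^{1-3\nu}$ and $N\le2V\ln^3n$, so the last two terms are $o(N^{-2s})$. ∎

### C.4. Proof of Corollary 4.2

By Theorem 3.1, $V(K,\alpha^*)\le V_0:=c_0^2\sum_{j\ge1}j^{-b}$ for every $K$. For $V=V_0$, we have $N\asymp(\ln n/\ln\ln n)^{1+2/b}$. The lower bound follows from Theorem 4.1(i).

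For the upper bound, use (15) with $m=k=\lceil c\ln n/\ln\ln n\rceil$ and all $d_j=1$. For $n$ large, the degree is at most $(t+1)k\le\ln n\le K$. If $c$ is small enough,
$$|r_u|_{\lambda_1}\le(6\lambda_1/\lambda_k)^{(t+1)k}\le n^{1/8}.$$
As $K\le\sqrt n$, we get $\|u\|_{\alpha^*}^2\le16C_\delta K\tau_n^2d_\Sigma\,n^{1/4}\lesssim n^{-1/4}\ln n$. The remainder term in Theorem 3.1 is $O(n^{-1/2}\ln n)$. Both are negligible compared with the bound (16), which has the announced order. ∎
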